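# How Much Can Over-the-Air Computing Accelerate Stackelberg Pricing?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air computing (AirComp) has been proposed for accelerating distributed optimization. One application is smart grid pricing, in which a grid seeks a revenue-maximizing price for $N$ vehicles with private quadratic utilities. We bound what any AirComp protocol can achieve in this game. We count uplink channel uses at a fixed peak signal-to-noise ratio per symbol, with block fading, local channel knowledge, a free error-free downlink, and unrestricted computation. Suppose that the admissible valuations span a factor larger than two. For bounded channel gains and every $N\ge\varepsilon^{-1/2}$, we prove that $\Theta(\varepsilon^{-1/2}/\ln(1/\varepsilon))$ channel uses are necessary and sufficient to come within $\varepsilon$ of the optimal revenue per vehicle. The lower bound does not weaken as $N$ grows, although the channel capacity does grow. Over accuracies that are at most polynomially small in $N$, the largest speedup over the best time-division multiple access (TDMA) protocol is $\Theta(N^{3/4}\ln N)$, also under Rician fading. Within this range, the speedup falls to $O(\ln^2N)$ once $\varepsilon\le N^{-2}$. The factor two is a sharp threshold: at or below it, $O(\ln^4(1/\varepsilon))$ channel uses suffice, and the largest speedup is linear in $N$ up to logarithmic factors.

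## I. Introduction

A wireless multiple access channel (MAC) adds the signals of all transmitters. AirComp uses this property to compute a sum over many devices without collecting the individual terms [3]. Since many distributed algorithms communicate only through sums, it is natural to expect a speedup over TDMA that is proportional to the number of devices.

Mitsiou, Bouzinis, Diamantoulakis, Schober, and Karagiannidis [1] brought this idea to constrained optimization with a distributed primal-dual method, DPD-AirComp. In simulations, they report an order-of-magnitude gain over the same iteration run with TDMA. Their first use case is the Stackelberg game of [2], in which a grid prices its excess energy for plug-in electric vehicles (PEVs). We ask how large the gain can be in this game when both AirComp and TDMA are used in the best possible way.

### A. Related Works

Converse results for optimization over Gaussian channels were proved in [4], [5]. They concern convex objectives with stochastic gradient oracles, and the general bounds are expressed through the channel capacity. Here, the private data are exact, the revenue need not be concave, and the capacity grows without bound with $N$.

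Monopoly pricing has been studied with sampled valuations [6] and with posted prices [7], [8]. Hiding a small gain in a flat revenue curve is a standard way of proving lower bounds in that literature [7]. The communication needed for efficient allocation was studied in [9]. These models have no superposition. We know of no earlier converse for the game of [1], [2].

Our converse uses the information complexity of set disjointness [10], the Fourier method for concentration functions [11], and maximal leakage [12]. The work closest to its main new step, Lemma 1, is [13]. There, lower bounds for real linear sketches are transferred to sketches with polynomially bounded integer entries by means of discrete Gaussian inputs. We need adaptive real measurements of binary inputs, with no dependence on the number of inputs.

Our protocol combines coin weighing [14] with median elimination [15]. The TDMA bounds adapt randomized truncation [16] and the standard lower bound for sampling [17].

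### B. Motivation and Contributions

For a fixed price, the PEVs' equilibrium solves a convex problem, which is the part that DPD-AirComp addresses. The grid must also choose the price. Its revenue can have many local maxima, because PEVs leave the market as the price rises. We show that this second task limits the acceleration. Under the model of Section II, our contributions are as follows.

- If the admissible valuations span a factor larger than two, we prove a lower bound for all interactive protocols. For bounded gains, it has order $\mu/\ln\mu$, where $\mu=\min\{N,\varepsilon^{-1/2}\}$. The key step shows that a channel use leaks only logarithmically many bits, in the number of groups, about randomly perturbed group averages. The size of the groups is irrelevant.
- We give a protocol that attains this order for $N\ge\varepsilon^{-1/2}$. If the factor is at most two, we give a polylogarithmic protocol.
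- We bound the cost of the best TDMA protocol and obtain the largest speedup at polynomial accuracy. It is $\Theta(N^{3/4}\ln N)$ above the threshold, and $N$ up to logarithmic factors otherwise.

### C. Notation

We write $[u]^+=\max\{u,0\}$ and $[M]=\{1,\dots,M\}$. The norm $\|\cdot\|$ is Euclidean, and $\|\boldsymbol v\|_K=(\boldsymbol v^\top K^{-1}\boldsymbol v)^{1/2}$ for positive definite $K$. Information is measured in nats. The letter $C$ denotes constants that may change from line to line. The *random rounding* of $u\ge0$ is $\lfloor u\rfloor$ plus an independent Bernoulli variable with mean $u-\lfloor u\rfloor$. It has mean $u$ and variance at most $u$.

## II. Problem Statement and AirComp Implementation

This section defines the game, the two classes of protocols, and the proposed algorithm.

### A. The Pricing Game

PEV $n\in[N]$ has a private type $(b_n,s_n)$. At price $p$, its utility from $u_n\ge0$ units of energy is

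$$b_nu_n-\tfrac12s_nu_n^2-pu_n .$$

We call $b_n$ its valuation, and we scale the largest admissible valuation to one. The grid can sell at most $Nc$ units, where $c\in(0,1]$ is public. As in [1], [2], the PEVs reach the equilibrium that maximizes their total utility under this limit. Define

$$d_n(p)=\frac{[b_n-p]^+}{s_n},\qquad D(p)=\frac1N\sum_{n=1}^Nd_n(p),$$

and the clearing price $p_c=\min\{p\ge0:D(p)\le c\}$. The optimality conditions give $u_n=d_n(\max\{p,p_c\})$. Hence, the revenue per PEV is

$$R(p)=p\min\{c,D(p)\},\qquad p\in[0,1]. \tag{1}$$

A price is *$\varepsilon$-optimal* if its revenue is at least $\max R-\varepsilon$. The PEVs are assumed to follow the protocol.

### B. Over-the-Air Implementation

The uplink is divided into rounds, whose numbers of symbol slots are chosen by the protocol. After phase compensation, in slot $t$ of round $k$ the base station (BS) receives

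$$y_t=\sum_{n=1}^Nh_n^kw_{n,t}+z_t,\qquad w_{n,t}^2\le P, \tag{2}$$

where $h_n^k\ge0$ and the $z_t$ are independent $\mathcal N(0,\sigma^2)$ variables. Each PEV knows its own gain. The downlink is error-free and is not charged. Arbitrary encoding, interaction, and shared or private randomness are allowed.

Let $T_{\rm air}(N,\varepsilon)$ be the least number of slots with which the BS can output an $\varepsilon$-optimal price with probability at least $0.9$, for every $c$ and all types. Define $T_{\rm tdma}(N,\varepsilon)$ in the same way when each slot carries one error-free bit from one PEV, scheduled adaptively by the BS.

Algorithm 1 outlines the proposed protocol. Its parameters and coding are specified in Appendix B.

**Algorithm 1: AirComp price search**

1. Find an approximate clearing price by bisection, and estimate $D(0)$.
2. Take this price and a uniform grid of $\Theta(\varepsilon^{-1/2})$ prices as candidates.
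3. While more than one candidate remains:
   - The BS arranges the candidates in a balanced binary search tree.
   - At each level, every PEV computes how far its demand lies below the chords of that level. At most one of these gaps is nonzero.
   - The PEVs round their gaps randomly. The BS decodes the sums jointly from randomly signed superpositions.
   - The BS estimates the revenues and keeps the better half of the candidates.
4. Output the remaining candidate.

## III. Complexity Analysis

We use the following assumptions throughout.

**Assumption 1.** The types are arbitrary elements of $[\rho,1]\times[1,2]$, for a fixed $\rho\in(0,1)$.

**Assumption 2.** The gains are independent across PEVs and rounds, and independent of the types and the noise. For fixed $h_0,h_1>0$, they satisfy $\Pr\{h_n^k\ge h_0\}\ge1/2$ and $\mathbb E[(h_n^k)^2]\le h_1^2$.

Implied constants may depend on $\rho,P,\sigma,h_0,h_1$. All statements concern $N\ge N_0$ and $\varepsilon\le\varepsilon_0$, for constants $N_0,\varepsilon_0$ with the same dependence. Put

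$$\Lambda_N=\mathbb E\ln\Big(2+\max_{n,k\le N}h_n^k\Big).$$

Jensen's inequality gives $\Lambda_N=O(\ln N)$ under Assumption 2. For Rician gains with bounded parameters, it gives $\Lambda_N=O(\ln\ln N)$. For uniformly bounded gains, $\Lambda_N=O(1)$.

**Theorem 1.** Let $\rho<1/2$ and $\mu=\min\{N,\varepsilon^{-1/2}\}$. Then

$$T_{\rm air}(N,\varepsilon)=\Omega\Big(\frac{\mu}{\ln\mu+\Lambda_N}\Big).$$

This holds even if every node knows all gains and all past channel outputs.

*Proof:* See Appendix A. ∎

**Theorem 2.** For every $\rho$,

$$T_{\rm air}(N,\varepsilon)=O\Big(\frac{\varepsilon^{-1/2}}{\ln(1/\varepsilon)}\Big).$$

If $\rho\ge1/2$, then $T_{\rm air}(N,\varepsilon)=O(\ln^4(1/\varepsilon))$.

*Proof:* See Appendix B. ∎

**Corollary 1.** If $\rho<1/2$, $N\ge\varepsilon^{-1/2}$, and $\Lambda_N=O(\ln(1/\varepsilon))$, then

$$T_{\rm air}(N,\varepsilon)=\Theta\big(\varepsilon^{-1/2}/\ln(1/\varepsilon)\big).$$

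The condition on $\Lambda_N$ always holds for bounded gains. For Rician gains, it holds whenever $\ln N$ is at most polynomial in $1/\varepsilon$.

*Proof:* Combine Theorems 1 and 2. ∎

**Theorem 3.** For every $\rho$,

$$T_{\rm tdma}=\Omega\big(\min\{N,\varepsilon^{-2}\}\big),\qquad 
T_{\rm tdma}=O\Big(\min\Big\{\varepsilon^{-2},\,N\ln\Big(2+\frac1{N\varepsilon^2}\Big)\Big\}\Big).$$

*Proof:* See Appendix C. ∎

**Corollary 2.** Fix $\gamma\ge2$, and let $S_N$ be the supremum of $T_{\rm tdma}/T_{\rm air}$ over $N^{-\gamma}\le\varepsilon\le\varepsilon_0$. Constants may also depend on $\gamma$.

- If $\rho<1/2$, then $S_N=\Theta(N^{3/4}\ln N)$, and this order is attained at $\varepsilon=N^{-1/2}$. For $N^{-\gamma}\le\varepsilon\le N^{-2}$, the ratio is $O(\ln^2N)$.
- If $\rho\ge1/2$, then $S_N=\Omega(N/\ln^4N)$ and $S_N=O(N\ln N)$.

*Proof:* Both lower bounds follow from Theorems 2 and 3 at $\varepsilon=N^{-1/2}$. Throughout the range, $T_{\rm tdma}=O(N\ln N)$, which settles the second case.

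For $\rho<1/2$, Theorem 1 gives $T_{\rm air}=\Omega(\mu/\ln N)$. If $\varepsilon\le N^{-2}$, then $\mu=N$ and the ratio is $O(\ln^2N)$. Otherwise, with $u=N\varepsilon^2$, the ratio is at most

$$CN^{3/4}\ln N\cdot u^{1/4}\min\{1/u,\ln(2+1/u)\}.$$

The factor involving $u$ is bounded on $(0,\infty)$. ∎

**Remark 1.** A slot can carry $\Theta(\ln N)$ bits when the PEVs transmit coherently. A capacity argument therefore yields only $\mu/\ln N$, which is vacuous for fixed $\varepsilon$ and $N\to\infty$. Theorem 1 shows that, for bounded gains, this additional capacity cannot improve the order of the cost.

**Remark 2.** Suppose that a scheme learns only the exact total demand at the prices it posts. In Lemma 3 below, turn on all switches except those of one random cell. Prices outside that cell give the same observation whichever cell was chosen, so $\Omega(\mu)$ postings are needed when $\rho<1/2$. For $N\ge\varepsilon^{-1/2}$, Algorithm 1 thus beats every such scheme by a logarithmic factor, even if a posting costs only one slot.

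## IV. Application to the Smart Grid Use Case and Discussion

### A. Attainable Acceleration

The table summarizes the results for $\rho<1/2$ and bounded gains.

| Accuracy | $T_{\rm tdma}$ | $T_{\rm air}$ |
|---|---|---|
| $N^{-1/2}\le\varepsilon\le\varepsilon_0$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-1/2}/\ln(1/\varepsilon))$ |
| $N^{-2}\le\varepsilon\le N^{-1/2}$ | $\Omega(N)$, $O(N\ln N)$ | $\Theta(\varepsilon^{-1/2}/\ln(1/\varepsilon))$ |
| $N^{-\gamma}\le\varepsilon\le N^{-2}$ | $\Omega(N)$, $O(N\ln N)$ | $\Omega(N/\ln N)$ |

At coarse accuracy, TDMA needs only a sample of the PEVs. In the last row, AirComp must use almost one slot per PEV. The speedup peaks where sampling stops saving slots.

### B. Comparison with DPD-AirComp

The formulation in [1, Sec. IV-A] has $2N$ primal variables, so one round occupies $2N$ slots. For $N\ge\varepsilon^{-1/2}$ and small $\varepsilon$, all of Algorithm 1 is shorter than one such round. In particular, it needs no longer coherence time.

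The price update $p\leftarrow b_n-s_nu_n$ of [1], [2] returns $\max\{p,p_c\}$ for any PEV with $u_n>0$. It can find the clearing price, but it does not maximize (1) in general. For example, it leaves the price unchanged when the capacity is slack. The revenue of the clearing price can be matched to within $\varepsilon$ in polylogarithmically many slots for every $\rho$, by (9) below. Our lower bound concerns the revenue-maximizing price.

The simulations in [1] use valuations in $[35,65]$, which is on the easy side of the threshold. Any upper limit above $70$ is on the hard side.

### C. Limitations

The results are asymptotic and the constants are large, so they do not predict the gain at $N=20$. Our decoder uses exhaustive search.

In [1], the power constraint limits the energy of a whole round. That constraint implies the one in (2), so Theorem 1 applies to it. Theorem 2 needs a fixed power budget per symbol.

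## V. Conclusion

We bounded the uplink cost of Stackelberg pricing with quadratic utilities over all AirComp and TDMA protocols. When the admissible valuations span a factor larger than two, the best speedup at polynomial accuracy has order $N^{3/4}\ln N$. Otherwise it is nearly linear. Whether a computationally efficient protocol attains the order in Corollary 1 remains open.

## Appendix A: Proof of Theorem 1

We bound the information that the channel leaks, recall the information needed for set disjointness, and then embed set disjointness in a market.

**Lemma 1.** Let $1\le T\le M$, $U\ge1$, and $0<\kappa\le1/4$. Partition the coordinates of $\boldsymbol x\in\{0,1\}^J$ into $M$ groups. To each label $\omega$ in a finite set, assign an axis-parallel cube of side $\kappa$ contained in $[\kappa,1-\kappa]^M$.

Given $\omega$, draw $\boldsymbol\theta$ uniformly from its cube. Then draw the coordinates of $\boldsymbol x$ independently, with mean $\theta_j$ in group $j$. Observe

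$$y_t=\langle\boldsymbol a_t,\boldsymbol x\rangle+z_t,\qquad t\in[T],$$

where the $z_t$ are independent standard Gaussians, $\boldsymbol a_t$ is a function of $y_1,\dots,y_{t-1}$, and $\|\boldsymbol a_t\|_\infty\le U$. The densities $\pi_\omega$ of $\boldsymbol y$ satisfy

$$\int\max_\omega\pi_\omega(\boldsymbol y)\,d\boldsymbol y\le(CUM^3)^T, \tag{3}$$

where $C$ depends only on $\kappa$, and not on $J$.

*Proof:* Fix $\boldsymbol y$, and let $A$ be the matrix whose rows are the vectors $\boldsymbol a_t$ selected along $\boldsymbol y$. The likelihood of $\boldsymbol y$ given $\boldsymbol x$ is the standard Gaussian density at $\boldsymbol y-A\boldsymbol x$. We may therefore bound $\pi_\omega(\boldsymbol y)$ as if $A$ were fixed.

Let $B$ be the $J\times M$ group indicator matrix, and put

$$r=MU,\qquad K_0=I+AA^\top,\qquad K=K_0+AB(AB)^\top .$$

*Step 1: A uniform density bound.* Suppose that the $x_i$ are independent Bernoulli variables with variances at least $\kappa/6$. We claim that the density of $A\boldsymbol x+\boldsymbol z$ is at most

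$$(Cr)^T(\det K_0)^{-1/2}. \tag{4}$$

Let

$$F(u)=\frac{4\sin^2(u/2)}{u^2}=\int_{-1}^1(1-|\xi|)e^{\mathrm iu\xi}\,d\xi .$$

Since $F(u)+F(u-\pi)\ge4/(|u|+\pi)^2$ and $r\ge1$,

$$e^{-u^2/2}\le C\big[F(u/r)+F(u/r-\pi)\big]=\int_{-1/r}^{1/r}\chi(\xi)e^{\mathrm iu\xi}\,d\xi,$$

where $|\chi|\le 2Cr$. Applying this in every coordinate bounds the density by

$$(Cr)^T\int_{\|\boldsymbol\xi\|_\infty\le1/r}\big|\mathbb Ee^{\mathrm i\langle A^\top\boldsymbol\xi,\boldsymbol x\rangle}\big|\,d\boldsymbol\xi .$$

On this domain, $\|A^\top\boldsymbol\xi\|_\infty\le1$ and $\|\boldsymbol\xi\|\le1$. A Bernoulli variable $x$ with variance $v$ satisfies, for $|\tau|\le1$,

$$|\mathbb Ee^{\mathrm i\tau x}|^2=1-2v(1-\cos\tau)\le e^{-2v\tau^2/3}.$$

The integrand is thus at most $e\cdot\exp(-\kappa\,\boldsymbol\xi^\top K_0\boldsymbol\xi/18)$. Integration over $\mathbb R^T$ gives (4).

*Step 2: Tails.* Fix $\boldsymbol\theta$, and let $f$ be the density of $\boldsymbol S=A\boldsymbol x+\boldsymbol z$, whose mean is $AB\boldsymbol\theta$. Take $\boldsymbol\lambda$ with $\boldsymbol\lambda^\top K_0\boldsymbol\lambda=1$, and tilt the joint law by $e^{\langle\boldsymbol\lambda,\boldsymbol S\rangle}$.

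The tilt shifts $\boldsymbol z$ and keeps all variables independent. Since $\|A^\top\boldsymbol\lambda\|_\infty\le1$, each $x_i$ retains variance at least $\kappa(1-\kappa)/e\ge\kappa/6$. Hence, (4) bounds the tilted density. Hoeffding's lemma gives $\mathbb Ee^{\langle\boldsymbol\lambda,\boldsymbol S-\mathbb E\boldsymbol S\rangle}\le e^{1/2}$. Undoing the tilt and optimizing over $\boldsymbol\lambda$ yields

$$f(\boldsymbol y)\le(Cr)^T(\det K_0)^{-1/2}\exp\big(-\|\boldsymbol y-AB\boldsymbol\theta\|_{K_0}\big). \tag{5}$$

*Step 3: Averaging over $\boldsymbol\theta$.* Put $G=K_0^{-1/2}AB$ and $\boldsymbol v=K_0^{-1/2}\boldsymbol y-G\boldsymbol\theta$. We have $K\succeq K_0$ and $\|AB\boldsymbol\theta\|_K\le\|\boldsymbol\theta\|\le\sqrt M$. Therefore, $\|\boldsymbol v\|\ge\|\boldsymbol y\|_K-\sqrt M$. Also, $\|\boldsymbol v\|\ge\|\boldsymbol v\|_1/\sqrt M$. Together, these give

$$\|\boldsymbol v\|\ge\frac{\|\boldsymbol v\|_1}{2\sqrt M}+\frac{\|\boldsymbol y\|_K}{2\sqrt M}-\frac12 .$$

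Let $\boldsymbol W$ have $T$ independent Laplace coordinates of scale $2\sqrt M$. Then $\mathbb E_{\boldsymbol\theta}\,e^{-\|\boldsymbol v\|_1/(2\sqrt M)}$ equals $(4\sqrt M)^T$ times the density of $G\boldsymbol\theta+\boldsymbol W$ at $K_0^{-1/2}\boldsymbol y$.

By the Cauchy–Binet formula, the matrix $[G\ \ I]$ has a $T\times T$ minor whose square is at least $\det(I+GG^\top)/(2M)^T$. The coordinates of $(\boldsymbol\theta,\boldsymbol W)$ are independent, with densities at most $1/\kappa$. Conditioning on those outside the minor bounds the continuous density of $G\boldsymbol\theta+\boldsymbol W$ by

$$\kappa^{-T}(2M)^{T/2}\det(I+GG^\top)^{-1/2}.$$

Since $\det K=\det K_0\det(I+GG^\top)$, averaging (5) gives, for every $\omega$,

$$\pi_\omega(\boldsymbol y)\le(CUM^2)^T(\det K)^{-1/2}\exp\Big(-\frac{\|\boldsymbol y\|_K}{2\sqrt M}\Big). \tag{6}$$

*Step 4: Adaptivity.* Now let $\boldsymbol y$ vary. Write the Cholesky factorization $K=LL^\top$, and put $\boldsymbol e=L^{-1}\boldsymbol y$.

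The leading $t\times t$ block of $K$ depends only on $y_1,\dots,y_{t-1}$, and so do the first $t$ rows of $L$. Thus, $e_t$ equals $y_t/L_{tt}$ plus a function of the earlier observations. Since $\|\boldsymbol y\|_K\ge\|\boldsymbol e\|_1/\sqrt M$, the right-hand side of (6) is at most

$$(CUM^2)^T\prod_{t=1}^TL_{tt}^{-1}e^{-|e_t|/(2M)} .$$

Integrate in the order $y_T,\dots,y_1$. Each factor contributes $4M$, which proves (3). ∎

The next lemma is the argument of [10]. We include it because our transcripts are real-valued.

**Lemma 2.** Let $\boldsymbol\alpha,\boldsymbol\beta\in\{0,1\}^m$, and let a transcript $\Pi$ have densities of the form $f_{\boldsymbol\alpha}\,g_{\boldsymbol\beta}$ with respect to a common measure. Suppose that some event has probability at least $3/4$ when $\langle\boldsymbol\alpha,\boldsymbol\beta\rangle>0$, and probability zero otherwise. Then $I(\boldsymbol\alpha,\boldsymbol\beta;\Pi)\ge m/64$ under some prior.

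*Proof:* Independently for each $j$, let a fair coin $V_j$ select one of $\alpha_j,\beta_j$. Make the selected bit uniform and the other bit zero. Conditional independence gives

$$I(\boldsymbol\alpha,\boldsymbol\beta;\Pi\mid\boldsymbol V)\ge\sum_jI(\alpha_j,\beta_j;\Pi\mid\boldsymbol V).$$

Fix $j$ and the other coins. Averaging over the other coordinates gives four densities $\pi_{ab}=f_ag_b$, indexed by $(\alpha_j,\beta_j)$. Let $H(\pi,\pi')=\|\sqrt\pi-\sqrt{\pi'}\|_{L^2}$. The product form gives $H(\pi_{10},\pi_{01})=H(\pi_{00},\pi_{11})$. This distance is at least $1/2$, because $H$ dominates total variation.

Relative entropy dominates $H^2$. By the triangle inequality, a fair bit that selects between $\pi$ and $\pi'$ therefore has information at least $H^2(\pi,\pi')/4$. The $j$th term, with the other coins fixed, is at least

$$\tfrac18\big[H^2(\pi_{00},\pi_{10})+H^2(\pi_{00},\pi_{01})\big]\ge\tfrac1{16}H^2(\pi_{10},\pi_{01})\ge\tfrac1{64}.$$

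Some value of $\boldsymbol V$ gives the required prior. ∎

**Lemma 3.** Let $\rho<1/2$ and $m\ge2$. Put

$$p_1=\max\{\rho,\tfrac14\},\qquad \Delta=\frac{1/2-p_1}{m-1},\qquad R_0=\tfrac34p_1^2,\qquad \kappa=\tfrac1{2000}.$$

Suppose that $N\Delta\ge16$, and let $\nu=\lfloor N\Delta/16\rfloor$. There is a market with $c=1$ and a partition of $[0,1]$ into $m$ intervals, called cells, with the following properties.

Each cell has $2\nu$ binary switches. Each switch determines the types of at most two PEVs, and different switches involve different PEVs. If $X_j$ switches of cell $j$ are on, then:

1. $X_j\ge\nu/4$ implies $R\le R_0-\Delta^2/4000$ throughout cell $j$.
2. $X_j\le6\kappa\nu$ implies $\max R\ge R_0-\Delta^2/10^4$.

*Proof:* Let $p_j=p_1+(j-1)\Delta$, so that $p_m=1/2$. The tangent to $R_0/p$ at $p_j$ is

$$\ell_j(p)=R_0(2p_j-p)/p_j^2 .$$

Consecutive tangents meet at $k_j=2p_jp_{j+1}/(p_j+p_{j+1})$, and $k_j-p_j\in[\Delta/3,\Delta/2]$. Set $k_0=0$ and $k_m=1$. Cell $j$ is $[k_{j-1},k_j]$, with shared endpoints assigned arbitrarily.

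On $[0,1]$, we have

$$D_0(p):=\max_j\ell_j(p)=\sum_{j=1}^m\omega_j[k_j-p]^+,$$

where $\omega_j=R_0(p_j^{-2}-p_{j+1}^{-2})$ for $j<m$, and $\omega_m=4R_0$. Since $R_0\ge3/64$ and $\Delta\le1/4$, all $\omega_j\ge3\Delta/4$. Moreover, $\sum_j\omega_j=3/4$.

All PEVs in switches have $s_n=1$. For $j\ge2$, a switch has two PEVs. Their valuations are $k_{j-1}$ and $k_j$ when it is off, and both equal the midpoint of the cell when it is on. For $j=1$, a switch has one PEV, whose valuation moves from $k_1$ to $p_1$. Turning on a switch lowers the total demand by

$$\tau_j(p)=[\min\{p-k_{j-1},k_j-p\}]^+\quad(j\ge2),\qquad \tau_1(p)=[\min\{k_1-p_1,k_1-p\}]^+ .$$

This function vanishes outside cell $j$. It satisfies $\tau_j(p_j)\le\Delta$, and $\tau_j(p)\ge\Delta/6$ whenever $|p-p_j|\le\Delta/6$.

We choose the other PEVs so that the demand is $D_0$ when all switches are off. The switches use $g\le4\nu m\le N/8$ PEVs, of which at most $4\nu\le N\Delta/4$ have valuation $k_j$. The other PEVs with valuation $k_j$ must therefore supply a total weight $\sum1/s_n=W_j\ge N\Delta/2\ge8$, where $\sum_jW_j=3N/4-g$. Since $m\le N/32$,

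$$\sum_j\lceil W_j\rceil\le N-g\le\sum_j\lfloor2W_j\rfloor .$$

Choose integers $N_j\in[W_j,2W_j]$ with sum $N-g$. Give $N_j$ PEVs the type $(k_j,N_j/W_j)$. All types satisfy Assumption 1.

On cell $j$, the revenue is now

$$R(p)=R_0-R_0\Big(1-\frac p{p_j}\Big)^2-\frac{pX_j}N\tau_j(p). \tag{7}$$

If $|p-p_j|\ge\Delta/6$, the first loss in (7) is at least $\Delta^2/192$. Otherwise, $p\ge1/5$. Since $\nu\ge N\Delta/32$, the condition $X_j\ge\nu/4$ then makes the second loss at least $\Delta^2/3840$. This proves the first property.

If $X_j\le6\kappa\nu$, the loss at $p_j$ is at most $3\kappa\Delta^2/16\le\Delta^2/10^4$. This proves the second. ∎

We now prove Theorem 1. Choose the largest $m$ for which $\Delta\ge\max\{100\sqrt\varepsilon,16/N\}$. Then $m=\Theta(\mu)$ and $m\le N$. Consider a protocol with $T\le m$ slots, since otherwise there is nothing to prove.

*Encoding the inputs.* Alice holds $\boldsymbol\alpha\in\{0,1\}^m$ and controls $\nu$ switches in each cell. Bob holds $\boldsymbol\beta$ and controls the others.

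- If $\nu\le m$, Alice sets her switches in cell $j$ to $1-\alpha_j$.
- If $\nu>m$, she privately draws $\theta_j$ uniformly from $[\kappa,2\kappa]$ when $\alpha_j=1$, and from $[\frac12,\frac12+\kappa]$ when $\alpha_j=0$. She turns on each switch independently with probability $\theta_j$. The cells are treated independently.

Bob does the same with $\boldsymbol\beta$. By Hoeffding's inequality, except with probability $4me^{-2\kappa^2m}$, we have $X_j\le6\kappa\nu$ in every cell with $\alpha_j\beta_j=1$, and $X_j\ge\nu/4$ in every other cell.

Suppose that $\langle\boldsymbol\alpha,\boldsymbol\beta\rangle>0$. By Lemma 3, every $\varepsilon$-optimal price then has revenue at least $R_0-\Delta^2/5000$, and so lies in a cell with $\alpha_j\beta_j=1$. For large $m$, the protocol outputs such a cell with probability at least $3/4$.

*Simulating the channel.* Make all gains and all randomness of the protocol public, and call them the seed. Given the seed and the past outputs, the contribution of each switch to (2) is an affine function of its bit. This holds for arbitrary encoders, because a switch has only two states. The difference between its two contributions is at most $4h_{\max}\sqrt P$, where $h_{\max}=\max_{n,k\le N}h_n^k$. The contributions of all other PEVs are public.

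In each slot, Alice announces the linear part for her switches plus private $\mathcal N(0,\sigma^2/2)$ noise. Bob does likewise. The two announcements and the public offset add up to an exact sample of (2).

At the end, they announce $\alpha_j$ and $\beta_j$ for the cell containing the output price. Let $\Pi$ consist of the seed and all announcements. Its density has the product form in Lemma 2. The event that both final bits equal one satisfies the hypothesis of that lemma.

*Bounding the information.* After normalizing the noise, the real announcements are $2T$ adaptive measurements with weights bounded by $U=1+6h_{\max}\sqrt P/\sigma$. Fix the seed, and let $\omega=(\boldsymbol\alpha,\boldsymbol\beta)$.

If $\nu>m$, Lemma 1 with $2m$ groups gives $\int\max_\omega\pi_\omega\le(CUm^3)^{2T}$. If $\nu\le m$, every noiseless measurement has magnitude at most $m^2U$. The supremum of its possible Gaussian densities then has integral at most $2m^2U$, so the same bound holds.

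For any prior, comparison with the density proportional to $\max_\omega\pi_\omega$ gives $I(\omega;\boldsymbol y)\le\ln\int\max_\omega\pi_\omega$. Averaging over the seed and applying Lemma 2, we obtain

$$\frac m{64}\le2T\,\mathbb E\ln(CUm^3)+\ln4\le CT(\ln m+\Lambda_N)+\ln4 .$$

This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

Let $L$ be the least integer with $2^L-2\ge\sqrt{2/\varepsilon}$, and put $m=2^L=\Theta(\varepsilon^{-1/2})$. We first construct three aggregation routines.

**Lemma 4.** Let PEV $n$ hold $x_n\in[0,1]$, and let $0<\eta\le1/2$. The BS can estimate the mean of the $x_n$ to within $\eta$, with probability at least $1-\eta$, in $O(\ln^3(1/\eta))$ slots.

*Proof:* Put $\tau=\eta^3/4$. Let $z_n$ be the random rounding of $x_n/(N\tau)$, and let $Z=\sum_nz_n$. Then $\tau Z$ is unbiased and has variance at most $\tau$. Except with probability $\eta/2$, its error is at most $\eta$ and $Z\le16/\eta^4$.

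In that case, only polynomially many (in $1/\eta$) of the $z_n$ are nonzero, and each has $O(\ln(1/\eta))$ binary digits. Devote $O(\ln(1/\eta))$ rounds to each digit position. A PEV whose digit is one transmits $h_0\sqrt P/h_n^k$ throughout the first of these rounds in which $h_n^k\ge h_0$. All digits are sent except with probability $\eta/4$.

With $O(\ln(1/\eta))$ slots per round, averaging and rounding recover all the integer counts, except with total probability $\eta/4$. These counts determine $Z$. ∎

**Lemma 5.** Let $M\le m$. Let PEV $n$ hold a possibly random index $j_n\in[M]$ and integer $z_n\ge0$, and put $Z_j=\sum_{n:j_n=j}z_n$. Suppose that

$$\mathbb E\sum_jZ_j^{1/4}\le A\le m^2,\qquad 1/m\le\delta<1 .$$

For large $m$, the BS can recover $\boldsymbol Z$ with probability at least $1-\delta$ in

$$O\Big(\frac{\sqrt{MA/\delta}}{\ln m}+\sqrt m\ln^3m\Big)\ \text{slots}. \tag{8}$$

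*Proof:* For each binary digit position $d\ge0$, imagine rounds $k=0,1,\dots$. A PEV whose digit is one is active in the first of them in which its gain is at least $h_0$. Let $v_j^{d,k}$ count the active PEVs with index $j$.

Almost surely, $\boldsymbol Z=\sum_{d,k}2^d\boldsymbol v^{d,k}$. Given the inputs, $\mathbb Ev_j^{d,k}\le2^{-d-k}Z_j$. By Jensen's inequality,

$$\mathbb E\sum_j(v_j^{d,k})^{1/4}\le2^{-(d+k)/4}A .$$

Put $A_{d,k}=C_12^{-(d+k)/8}A/\delta$, with $C_1$ a large constant. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every $\boldsymbol v^{d,k}$ belongs to

$$\mathcal S_{d,k}=\Big\{\boldsymbol v\in\mathbb Z_{\ge0}^M:\sum_jv_j^{1/4}\le A_{d,k}\Big\}.$$

This set is $\{\boldsymbol0\}$ when $A_{d,k}<1$. We run only the other $O(\ln^2m)$ rounds.

For $t>0$, we have $\sum_{l\ge0}e^{-tl^{1/4}}\le1+24/t^4\le e^{12/t}$. Hence, $|\mathcal S_{d,k}|\le\exp(tA_{d,k}+12M/t)$. Taking $t=\sqrt{M/A_{d,k}}$ gives

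$$\ln|\mathcal S_{d,k}|\le13\sqrt{MA_{d,k}} .$$

In a round of $T'$ slots, draw independent public sign vectors $\boldsymbol e_t$, uniform on $\{\pm1\}^M$. An active PEV sends $e_{t,j_n}h_0\sqrt P/h_n^k$. The BS receives $h_0\sqrt P\langle\boldsymbol e_t,\boldsymbol v^{d,k}\rangle$ plus noise, and it uses minimum-distance decoding over $\mathcal S_{d,k}$.

A competitor that differs from the truth by $\boldsymbol u\ne\boldsymbol0$ is preferred with probability at most $\psi(\boldsymbol u)^{T'}$, where

$$\psi(\boldsymbol u)=\mathbb Ee^{-\Gamma\langle\boldsymbol e_1,\boldsymbol u\rangle^2},\qquad \Gamma=h_0^2P/(8\sigma^2).$$

Suppose that $\boldsymbol u$ has $s$ nonzero entries. By Erdős's Littlewood–Offord inequality [18], $\langle\boldsymbol e_1,\boldsymbol u\rangle$ takes any given value with probability at most $2^{-s}\binom s{\lfloor s/2\rfloor}\le\min\{1/2,s^{-1/2}\}$. Since this inner product is an integer,

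$$\psi(\boldsymbol u)\le\min\big\{(1+e^{-\Gamma})/2,\ Cs^{-1/2}\big\}.$$

The entries of vectors in $\mathcal S_{d,k}$ are polynomially bounded in $m$. There are thus $e^{O(\sqrt m\ln m)}$ competitors with $s\le\sqrt m$. Every other competitor has $\psi\le m^{-1/8}$ for large $m$. Consequently,

$$T'=O\Big(\frac{\sqrt{MA_{d,k}}}{\ln m}+\sqrt m\ln m\Big)$$

makes the decoding error at most $e^{-\sqrt m}$. Summing over the rounds proves (8), with total decoding error at most $\delta/2$. ∎

**Lemma 6.** Let PEV $n$ hold $j_n\in[M]$ and $x_n\ge0$, and put $q_j=N^{-1}\sum_{n:j_n=j}x_n$. Suppose that $\sum_j\sqrt{q_j}\le1$, and let $\eta>0$. Two exact recoveries of integer vectors as in Lemma 5, each satisfying its moment bound with $A=M+\eta^{-1/2}$, give estimates with $\mathbb E(\hat q_j-q_j)^2\le\eta^2$ for all $j$.

*Proof:* First, the PEVs randomly round $x_n/(N\eta)$. The BS recovers the sums $Z_j$, whose means are $\lambda_j=q_j/\eta$, and broadcasts them.

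Next, the PEVs randomly round $x_n(Z_{j_n}+1)/(N\eta)$. The BS recovers the new sums $Z_j'$ and sets

$$\hat q_j=\frac{\eta Z_j'}{Z_j+1}.$$

Given $\boldsymbol Z$, this estimate is unbiased and has variance at most $\eta^2\lambda_j/(Z_j+1)$. The variable $Z_j$ is a sum of independent Bernoulli variables, some of which may equal one surely. Hence,

$$\lambda_j\,\mathbb E\frac1{Z_j+1}=\lambda_j\int_0^1\mathbb Et^{Z_j}\,dt\le\lambda_j\int_0^1e^{-\lambda_j(1-t)}\,dt\le1 .$$

This proves the error bound. Finally, $\mathbb EZ_j'=\lambda_j(\lambda_j+1)$. By Jensen's inequality, both $\mathbb EZ_j^{1/4}$ and $\mathbb E(Z_j')^{1/4}$ are at most $1+\sqrt{\lambda_j}$. Summing over $j$ gives the stated $A$. ∎

We now prove Theorem 2. Let $G(p)=pD(p)$. The revenue equals $cp$ below $p_c$ and $G(p)$ from $p_c$ on, so it has a maximizer in $[p_c,1]$.

*The clearing price.* Put $\eta_0=\varepsilon^2$. Use Lemma 4 to estimate $D(0)$ to within $\eta_0$, and to run a bisection on $[0,1]$ that compares estimates of $D$ with $c$. This takes $O(\ln^4(1/\varepsilon))$ slots and succeeds with probability $1-o(1)$ as $\varepsilon\to0$. We condition on its success.

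The bisection returns an interval $[p_-,p_+]$ of length at most $\eta_0$. We have $D(p_+)\le c+\eta_0$, and either $p_-=0$ or $D(p_-)\ge c-\eta_0$. Thus, $R(p_-)\ge cp_--\eta_0$.

If $p_c>p_+$, then convexity of $D$, together with $D(p_c)=c$ and $D(1)=0$, gives $D(p_+)\ge c+c(p_c-p_+)$. In all cases, therefore, $cp_c\le cp_++\eta_0$, and

$$R(p_-)\ge R(p_c)-3\eta_0 . \tag{9}$$

*The case $\rho\ge1/2$.* On $[0,1/2]$, we have $G(p)=up-gp^2$, where $u$ and $g\in[1/2,1]$ are the means of $b_n/s_n$ and $1/s_n$. Its maximizer is $p_0=u/(2g)\le1/2$. On $[1/2,1]$, every $p\,d_n(p)$ is nonincreasing. Hence, either $p_0$ or $p_c$ maximizes $R$.

Use Lemma 4 to estimate $u$ and $g$, and then to compare the revenues at $p_-$ and at the estimate of $p_0$. Since $R$ is 2-Lipschitz, the loss is $O(\eta_0)\le\varepsilon$. This proves the second statement.

*The candidates for general $\rho$.* Because $s_n\ge1$, the function $G(p)+p^2$ is convex. At a local maximizer $p^*\in(0,1)$ of $G$, its subgradient must equal $2p^*$. It follows that

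$$G(p)\ge G(p^*)-(p-p^*)^2,\qquad p\in[0,1].$$

Take as candidates $p_-$ and the prices $j/(m-2)$, $j\in[m-2]$, keeping any duplicate. If $R$ has a maximizer in $(p_c,1)$, the next grid point to its right loses at most $\varepsilon/2$. Otherwise, $p_c$ is a maximizer and (9) applies. Thus, one of these $2^L-1$ candidates is $\varepsilon/2$-optimal.

*Estimating the revenues.* Stage $r=0,\dots,L-2$ starts with $2^{L-r}-1$ candidates. Sort them, append the endpoints $0$ and $1$, and split recursively at the median candidate. Level $\ell=0,\dots,L-r-1$ has $M=2^\ell$ intervals with disjoint interiors.

Consider one such interval $[p',p'']$, with median $p=\theta p'+(1-\theta)p''$. Take $\theta=1/2$ if the interval is degenerate. The gap

$$x_n=\theta d_n(p')+(1-\theta)d_n(p'')-d_n(p)$$

lies in $[0,p''-p']$ and vanishes unless $b_n\in(p',p'')$. Each PEV therefore has at most one nonzero gap per level. The mean gap $q_j$ of interval $j$ is at most its length times the fraction of valuations inside it. The Cauchy–Schwarz inequality gives $\sum_j\sqrt{q_j}\le1$.

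Let $\vartheta>0$ be a small constant. At level $\ell$, put $i=L-\ell$ and apply Lemmas 5 and 6 with

$$\eta_i=\vartheta\varepsilon2^{-i/2},\qquad \delta_i=\vartheta2^{-i/4}.$$

Here, $M=m2^{-i}$ and $A=O(m2^{i/4})$, so the hypotheses of Lemma 5 hold for large $m$. Starting from the estimate of $D(0)$ and from $D(1)=0$, compute

$$\hat D(p)=\theta\hat D(p')+(1-\theta)\hat D(p'')-\hat q_j .$$

We analyze the ideal run in which all integer vectors are recovered exactly. The actual run agrees with it until the first failed recovery. Given the candidates of stage $r$, Minkowski's inequality bounds the root-mean-square error at each candidate by

$$\eta_0+\sum_{i>r}\eta_i\le3\vartheta\varepsilon2^{-r/2}$$

for small $\varepsilon$. The same bound holds for $\hat R(p)=p\min\{c,\hat D(p)\}$.

*Elimination.* Keep the $2^{L-r-1}-1$ candidates with the largest $\hat R$, which is at least one third of them. Call a candidate bad if its error exceeds $t_r=\varepsilon2^{-r/4}/32$. Each candidate is bad with probability at most $(96\vartheta)^22^{-r/2}$.

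Except with four times this probability, a fixed best candidate is not bad and fewer than one third of all candidates are bad. Then either that best candidate survives, or some survivor that is not bad has an estimate at least as large. The best available revenue thus falls by at most $2t_r$.

Since $\sum_r2t_r<\varepsilon/2$, the final candidate is $\varepsilon$-optimal. The total failure probability of the eliminations is $O(\vartheta^2)$.

*Cost.* Each value of $i$ occurs in at most $i$ stages. The recoveries therefore fail with total probability at most $\sum_i2i\delta_i=O(\vartheta)$. By (8), they use

$$O\Big(\sum_{i=1}^Li\Big[\frac{m2^{-i/4}}{\ln m}+\sqrt m\ln^3m\Big]\Big)=O\Big(\frac m{\ln m}\Big)$$

slots. Choosing $\vartheta$ and then $\varepsilon_0$ small gives success probability at least $0.9$. ∎

## Appendix C: Proof of Theorem 3

*Upper bound.* On absolutely continuous functions with $f(1)=0$, use the Hilbert norm $\|f\|_*=\|f'\|_{L^2[0,1]}$. It dominates the supremum norm.

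For a PEV with demand $d$, let $d^{(k)}$ be the demand obtained by truncating $b$ and $s-1$ to $k$ binary digits. Since $d'(p)=-\mathbf 1\{p<b\}/s$, we have $\|d^{(k)}-d\|_*^2\le2^{1-k}$.

Fix an integer $k_0\ge0$. To poll a PEV, draw $K\ge k_0$ with $\Pr\{K\ge k\}=2^{-(k-k_0)/2}$ for $k\ge k_0$. Collect $K$ digits of both parameters, and form

$$\hat d=d^{(k_0)}+\sum_{k=k_0+1}^K2^{(k-k_0)/2}\big(d^{(k)}-d^{(k-1)}\big).$$

This estimate is unbiased and uses $O(k_0+1)$ bits in expectation. By Minkowski's inequality,

$$\big(\mathbb E\|\hat d-d\|_*^2\big)^{1/2}\le C2^{-k_0/2}+C\sum_{k>k_0}2^{(k-k_0)/4}2^{-k/2}\le C2^{-k_0/2}.$$

There are two ways to obtain an average $\hat D$ with $\mathbb E\|\hat D-D\|_*^2\le\varepsilon^2/100$:

- Poll $O(\varepsilon^{-2})$ independent, uniformly chosen PEVs with $k_0=0$.
- Poll every PEV independently with $k_0=O(\ln(2+1/(N\varepsilon^2)))$.

With probability at least $0.96$, the uniform error is at most $\varepsilon/2$. A maximizer of $p\min\{c,\hat D(p)\}$ is then $\varepsilon$-optimal. Stopping at twenty times the expected cost adds at most $0.05$ to the failure probability.

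*Lower bound.* Put $\zeta=\min\{1-\rho,1/8\}$ and $c=1/4$. Let $s_n=1$ and $b_n\in\{1-\zeta,1\}$, and let $\bar b$ be the mean valuation. Then $p_c=\bar b-1/4\in[5/8,3/4]$.

The revenue has slope $1/4$ below $p_c$ and slope at most $-1/4$ on $[p_c,7/8]$. It is nonincreasing afterwards. For $\varepsilon<1/32$, an $\varepsilon$-optimal price is therefore within $4\varepsilon$ of $p_c$. It determines the fraction of PEVs with $b_n=1$ to within $4\varepsilon/\zeta$.

Draw the valuations independently, with $\Pr\{b_n=1\}=1/2\pm\delta$, where

$$\delta=4\varepsilon/\zeta+3/\sqrt N\le1/4 .$$

By Hoeffding's inequality, a valid protocol identifies the sign with probability at least $0.89$. In $T$ slots, it hears from at most $T$ PEVs. Even if it learns their types exactly, the relative entropy between the two transcript laws is $O(T\delta^2)$. Pinsker's inequality gives

$$T=\Omega(\delta^{-2})=\Omega(\min\{N,\varepsilon^{-2}\}).$$

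This proves Theorem 3. ∎
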